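\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tm}{T_{\min}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ou}{\overline u}

\title[Minimal-time nonnegative controls in several dimensions]
{Minimal-time nonnegative controls of multidimensional heat equations with a generic potential are sums of Dirac masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nonnegative boundary controls need a positive waiting time to drive a heat equation to a steady state, and in the minimal time the controls are measures. One-dimensional simulations of Pighin and Zuazua suggest that these measures are sums of Dirac masses. We study them in smooth bounded domains of dimension $n\ge2$, for steady targets that are uniformly positive on a smooth control region.

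For the linear equation with a generic smooth time-independent potential, and for all data with finite minimal time $\Tm$, we prove that every minimal-time control is a sum of Dirac masses in space and time, accumulating only at the final time. The number of masses acting before $\Tm-s$ is at least of order $s^{-n}|\log s|^{-n-1}$. The heat equation in a ball shows that genericity cannot be dropped.

For autonomous, globally Lipschitz semilinear equations we prove that a finite minimal time is attained by a measure. We also derive an optimality system and show that the optimal measures are singular, under a sensitivity condition that holds for almost every lower bound imposed on the control.
\end{abstract}

\maketitle

\section{Introduction}

A boundary temperature or concentration cannot be negative, and this restriction changes the control theory of the heat equation. Without it, a steady state can be reached in any time \cite{FI}. With it, Loh\'eac, Tr\'elat and Zuazua \cite{LTZ1} found that there is a positive minimal time, which is attained by a Radon measure. Pighin and Zuazua \cite{PZ} extended controllability in large time, and the waiting time, to semilinear equations. Their simulations on an interval indicate that the minimal-time control is a sum of Dirac masses. They left open both the existence of this control in the semilinear case and its optimality system \cite[Sections 6.2, 7.1 and 7.2]{PZ}.

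The closest results concern linear equations. Loh\'eac \cite{Lo} proved that in one space dimension some minimal-time control is a countable sum of Dirac masses. Finite-dimensional systems are treated in \cite{LTZ2}. We know of no description of the minimal-time controls in dimension $n\ge2$, which is the subject of this paper.

As in other problems with measure controls (see \cite{CZ}), an adjoint state locates the support. Here the control is carried by the zeros of a nonnegative adjoint flux. In one dimension the flux is an analytic function of time, so its zeros are isolated. For $n\ge2$ it depends on $n$ variables and may vanish on hypersurfaces. This happens in a ball, where there are optimal controls without atoms.

We show that this behaviour is exceptional. In any smooth domain, for a generic potential $c(x)$, all minimal-time controls are sums of point impulses, and the same potentials work for all data. Transversality theorems such as those of \cite{Uh} treat eigenfunctions one at a time. They are not enough here, because the optimization selects the adjoint state from an infinite-dimensional set. Moreover, a perturbation that does not depend on time has to break up zero sets that move.

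\subsection{Statement of the main results}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. We assume that its relative boundary $\partial\Gamma$ is empty or a smooth closed hypersurface of $\partial\Omega$ (a finite set if $n=2$). We consider
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+f(x,y)=0&\text{in }(0,T)\times\Omega,\\
y=u&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
with $u$ vanishing outside $\overline\Gamma$. Given a target $y_1$ and $\eta\le0$, let $T(\eta)$ be the infimum of the times in which a bounded control with $u\ge\eta$ on $\Gamma$ steers $y_0$ to $y_1$. The minimal time of \cite{PZ} is $\Tm=T(0)$. Our standing assumption is the following.

\begin{itemize}
\item[(A)] $f\in C^1(\overline\Omega\times\R)$, $|\partial_yf|\le L$ and $y_0\in L^\infty(\Omega)$. The target $y_1\ne y_0$ is a bounded steady state. Its boundary value $\ou$ is bounded, vanishes outside $\Gamma$, and satisfies $\ou\ge\nu>0$ on $\Gamma$. Finally, $\Tm<\infty$.
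\end{itemize}

Sufficient conditions for $\Tm<\infty$ are given in \cite[Theorems 1.2 and 1.3]{PZ}. For instance, it holds for every $y_0$ when $f=c(x)y$ and the first Dirichlet eigenvalue of $-\Delta+c$ is positive.

\begin{definition}
An \emph{admissible control in time $T$} is a finite nonnegative measure $u$ on $[0,T)\times\overline\Gamma$ for which the solution of \eqref{state} satisfies $y(T,\cdot)=y_1$. It is a \emph{minimal-time control} if $T=\Tm$.
\end{definition}

Solutions with measure data are defined in the Appendix. The \emph{flux} of a function vanishing on $\partial\Omega$ is its inward normal derivative, and is always denoted by $g$.

\subsubsection{Dirac masses for generic potentials}
A subset of $C^\infty(\overline\Omega)$ is residual if it contains a countable intersection of dense open sets. In particular, it is dense.

\begin{theorem}[Dirac masses]\label{thDirac}
There is a residual set $\mathcal G\subset C^\infty(\overline\Omega)$, depending only on $\Omega$ and $\Gamma$, with the following property. Let $f(x,y)=c(x)y$ with $c\in\mathcal G$, and let $y_0,y_1$ be any data satisfying {\rm(A)}. Then minimal-time controls exist, and there are distinct points $(t_j,x_j)\in[0,\Tm)\times\overline\Gamma$, with $t_j\to\Tm$, such that every minimal-time control has the form
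\[
u=\sum_{j\ge1}a_j\,\delta_{(t_j,x_j)},\qquad a_j\ge0,\quad\sum_ja_j<\infty .
\]
For each such control there is $C>0$ such that, for all small $s>0$,
\begin{equation}\label{count}
\frac{s^{-n}}{C\,|\log s|^{n+1}}\le\#\{j:\ a_j>0,\ t_j\le\Tm-s\}<\infty .
\end{equation}
\end{theorem}

The main step is a statement about all solutions of
\begin{equation}\label{psi}
\psi_s-\Delta\psi+c(x)\psi=0\ \text{ in }(0,\infty)\times\Omega,\qquad \psi=0\ \text{ on }(0,\infty)\times\partial\Omega .
\end{equation}
Nothing is assumed about their behaviour as $s\to0$.

\begin{theorem}[Isolated double zeros]\label{thZeros}
Let $\Sigma=\partial\Omega$ or $\Sigma=\partial\Gamma$. For $c$ in a residual subset of $C^\infty(\overline\Omega)$, the flux $g$ of every nonzero solution of \eqref{psi} is such that
\[
\{(s,x)\in(0,\infty)\times\Sigma:\ g(s,x)=0,\ \nabla_\Sigma\, g(s,x)=0\}
\]
has finitely many points in each compact subset of $(0,\infty)\times\Sigma$.
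\end{theorem}

\subsubsection{Distribution of the control near the final time}
The lower bound in \eqref{count} requires neither optimality, genericity nor linearity. Every admissible control has to spread its mass evenly, up to constants, down to a length that is almost the remaining time.

\begin{theorem}[Distribution of the mass]\label{thMass}
Assume {\rm(A)}. Let $u$ be admissible in time $T$ and let $\Gamma_0\subset\Gamma$ be compact. There are $K,C>0$ such that, for all small $s>0$ and all $x_0\in\Gamma_0$,
\[
C^{-1}r^{n+1}\le u\big([T-s-r^2,T-s]\times B_r(x_0)\big)\le Cr^{n+1},\qquad r=Ks|\log s| .
\]
\end{theorem}

\subsubsection{Optimality system}
In the semilinear case we use the following condition, a form of Clarke's calmness \cite{Cl}:
\begin{equation}\label{calm}
T(-h)\ge T(0)-Kh\quad\text{for some $K>0$ and all small $h>0$.}
\end{equation}

\begin{theorem}[Optimality system]\label{thPMP}
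Under {\rm(A)}, a minimal-time control exists. Suppose in addition that either $f=c(x)y$ with $c\in C^\infty(\overline\Omega)$, or \eqref{calm} holds. Then, for every minimal-time control $u$ with state $y$, there is a nonzero solution of
\begin{equation}\label{adj}
-\varphi_t-\Delta\varphi+\partial_yf(x,y)\varphi=0\ \text{ in }(0,\Tm)\times\Omega,\qquad\varphi=0\ \text{ on }(0,\Tm)\times\partial\Omega,
\end{equation}
whose flux is continuous on $[0,\Tm)\times\partial\Omega$ and satisfies
\begin{equation}\label{compl}
g\ge0\ \text{ on }[0,\Tm)\times\overline\Gamma,\qquad g=0\ \text{ on }\operatorname{supp}u .
\end{equation}
In the linear case one $\varphi$ serves for all $u$. In both cases the part of $\operatorname{supp}u$ in $(0,\Tm)\times\partial\Omega$ has locally finite $n$-dimensional parabolic Hausdorff measure. In particular, $u$ is singular.
\end{theorem}

Recall that the lateral boundary has parabolic dimension $n+1$. Our proofs apply to the constraint $u\ge\eta$ after replacing $u$ and $\ou$ by $u-\eta\mathbf 1_\Gamma$ and $\ou-\eta\mathbf 1_\Gamma$. The monotone function $T(\eta)$ is differentiable almost everywhere. So, for almost every $\eta<0$, the analogue of \eqref{calm} holds and Theorem \ref{thPMP} describes $u-\eta\mathbf 1_\Gamma$.

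\subsection{Orientation}
We proceed as follows.
\begin{itemize}
\item Section \ref{sPMP}: existence and optimality system (Theorem \ref{thPMP});
\item Section \ref{sZeros}: proof of Theorem \ref{thZeros} by oscillating boundary layers;
\item Section \ref{sMass}: proofs of Theorems \ref{thMass} and \ref{thDirac};
\item Section \ref{sSharp}: the ball, and the exponent $n$;
\item Section \ref{sOpen}: conclusions and open problems;
\item Appendix: measure controls, null controllability and unique continuation.
\end{itemize}

Throughout, $w=y-y_1$, $w_0=y_0-y_1$, $v=u-\ou$ and $\tilde f(x,w)=f(x,y_1+w)-f(x,y_1)$, so that
\begin{equation}\label{eqw}
w_t-\Delta w+\tilde f(x,w)=0,\qquad w|_{\partial\Omega}=v,\qquad w(0)=w_0 .
\end{equation}
We write $\cL=-\Delta+c$, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\Omega)$. We fix $d\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$.

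\section{Controllability in the minimal time and the optimality system}\label{sPMP}

The next lemma adapts the linear arguments of \cite{LTZ1} and \cite[Section 5]{PZ}.

\begin{lemma}\label{lemExist}
Assume {\rm(A)}. If there is an admissible control in time $T$, then $\Tm\le T$. Moreover, $\Tm>0$ and a minimal-time control exists.
\end{lemma}

\begin{proof}
Approximate an admissible measure weakly$^*$ by bounded nonnegative controls, and use $\ou$ after time $T$. For any $\tau>0$, the states $w_k$ tend to zero in $L^p((T,T+\tau)\times\Omega)$. By parabolic smoothing, $w_k(T+\tau)\to0$ in $L^2$. For large $k$, Lemma \ref{lemNull} completes the transfer at time $T+2\tau$ with $|v|\le\nu$. Hence $\Tm\le T$.

Now take bounded admissible controls $u_k$ in times tending to $\Tm$, extended by $\ou$ up to $T_1=\Tm+1$. Since $w_k(T_1)=0$, \eqref{split} gives $W^{u_k}(T_1)\le C$. Integrating against the first Dirichlet eigenfunction, whose flux is positive, we bound the mass of $u_k$. A subsequence converges weakly$^*$ to a nonnegative measure whose state $w$ vanishes for $t>\Tm$. If $\Tm=0$, then \eqref{weak} with test functions vanishing near $\partial\Omega$ gives $w_0=0$, which is excluded. So $\Tm>0$, and $w(\Tm)=0$ by interior continuity. The restriction of the limit measure to $t<\Tm$ is admissible.
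\end{proof}

In the rest of this section $T=\Tm$. The last two assertions of Theorem \ref{thPMP} follow from \eqref{compl} and Lemma \ref{lemUC}, so it remains to construct $\varphi$.

\subsection{Linear case}
The slack $\ou\ge\nu$ normalizes the multiplier, as in Schmidt's treatment of bounded controls \cite{Sc}.

\begin{proof}[Proof of Theorem \ref{thPMP} for $f=c(x)y$]
\textit{Step 1.} \textbf{Separation before the minimal time.}
Let $\tau<T$. The states $w(\tau)$ produced by bounded nonnegative controls form a convex subset of $L^2(\Omega)$. Its closure does not contain $0$, for otherwise Lemma \ref{lemNull} would complete the transfer before $T$. Hence there is a solution $\psi$ of \eqref{psi}, with $\psi(0)\in L^2$, such that for all these controls
\[
0<\langle w(\tau),\psi(0)\rangle=\langle w_0,\psi(\tau)\rangle+\int_0^\tau\!\!\int_\Gamma g(\tau-t,x)(u-\ou) .
\]
It follows that $g\ge0$ on $(0,\tau)\times\Gamma$ and $\langle w_0,\psi(\tau)\rangle>\int_0^\tau\int_\Gamma g\,\ou$. By \eqref{obs} the last integral is not zero, and we normalize it to be $1$. Then \eqref{obs} bounds $\|\psi(s)\|_{L^2}$ for each $s>0$, uniformly for $\tau$ near $T$. Along a sequence $\tau\uparrow T$, the solutions converge smoothly on compact subsets of $(0,\infty)\times\overline\Omega$. The limit satisfies
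\begin{equation}\label{normal}
g\ge0\ \text{ on }(0,T]\times\overline\Gamma,\qquad\int_0^T\!\!\int_\Gamma g\,\ou\le1\le\langle w_0,\psi(T)\rangle .
\end{equation}
In particular $\psi\ne0$.

\textit{Step 2.} \textbf{Complementarity.}
Let $u$ be any minimal-time control and let $h>0$. Testing with $\psi(T+h-t)$ and using $w(T)=0$, we get
\[
\int g(T+h-t,x)\,du(t,x)=\int_h^{T+h}\!\!\int_\Gamma g\,\ou-\langle w_0,\psi(T+h)\rangle .
\]
The integrand on the left is bounded below as $h\to0$. By Fatou's lemma and \eqref{normal}, $\int g(T-t,x)\,du\le0$. Thus $\varphi(t)=\psi(T-t)$ satisfies \eqref{compl}.
\end{proof}

\subsection{Semilinear case}

\begin{proof}[Proof of Theorem \ref{thPMP} under \eqref{calm}]
\textit{Step 1.} \textbf{Variations that shorten the time.}
Put $V=\partial_yf(x,y)$. Fix $\zeta\in C_c^\infty(0,T/2)$ with $\int\zeta=1$, and $T/2<t_1<t_2<T$. Let $\mu$ be a finite measure on $[0,t_1]\times\overline\Gamma$ with $\mu\ge-\Lambda u$ for some $\Lambda>0$. Let $e\in L^\infty((0,t_1)\times\Gamma)$ satisfy $|e|\le1/(2K)$. With $a_\varepsilon=(1-\varepsilon\zeta)^{-1}$, let $w_\varepsilon$ solve
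\[
a_\varepsilon\partial_tw_\varepsilon-\Delta w_\varepsilon+\tilde f(x,w_\varepsilon)=0,\qquad w_\varepsilon|_{\partial\Omega}=v+\varepsilon(\mu+e),\qquad w_\varepsilon(0)=w_0 .
\]
In the new time $\int_0^t(1-\varepsilon\zeta)$ this is \eqref{eqw} on an interval of length $T-\varepsilon$. The change of time preserves time-independent lower bounds on the control.

By \eqref{weak}, $z_\varepsilon=(w_\varepsilon-w)/\varepsilon$ satisfies
\[
\iint z_\varepsilon\big(-\partial_t(a_\varepsilon\varphi)-\Delta\varphi+V_\varepsilon\varphi\big)=\int g\,d(\mu+e)+\iint w\,\partial_t(a_\varepsilon\zeta\varphi)
\]
for all test functions $\varphi$, where $V_\varepsilon=\int_0^1\partial_yf(x,y+\theta\varepsilon z_\varepsilon)\,d\theta$. Maximal $L^{p'}$ regularity for the operator in parentheses shows that $z_\varepsilon$ is bounded in $L^p$. Hence $V_\varepsilon\to V$ boundedly in measure, and $z_\varepsilon$ converges weakly to the solution $z$ of the limit identity. For $t>t_1$, $z_\varepsilon$ solves a homogeneous Dirichlet problem with bounded potential, so $z_\varepsilon(t_2)\to z(t_2)$ in $L^2$. For solutions of \eqref{adj} on $(0,t_2)$ with $\varphi(t_2)\in L^2$,
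\[
\langle z(t_2),\varphi(t_2)\rangle=\int g\,d(\mu+e)+\mathcal H(\varphi),\qquad\mathcal H(\varphi):=\iint w\,\partial_t(\zeta\varphi).
\]

\textit{Step 2.} \textbf{Separation.}
As $(\mu,e)$ varies, $z(t_2)$ describes a convex set. This set stays away from $0$. Indeed, suppose that $\|z(t_2)\|_{L^2}$ is small enough. Apply Lemma \ref{lemNull} on $(t_2,T)$ to the nonlinearity $\tilde f(x,w+\cdot)-\tilde f(x,w)$. For small $\varepsilon$, it removes $\varepsilon z_\varepsilon(t_2)$ with an additional control of size at most $\varepsilon/(2K)$. Lemma \ref{lemExist}, at the level $-\varepsilon/(2K)$, then gives $T(-\varepsilon/(2K))\le T-\varepsilon$. This contradicts \eqref{calm}.

So there is $\varphi$ with $\int g\,d(\mu+e)+\mathcal H(\varphi)>0$ for all $(\mu,e)$. We may take $\mathcal H(\varphi)=1$. Since the measures $\mu$ form a cone,
\[
g\ge0\ \text{ on }[0,t_1]\times\overline\Gamma,\qquad\int_{[0,t_1]\times\overline\Gamma}g\,du=0,\qquad\|g\|_{L^1((0,t_1)\times\Gamma)}\le2K .
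\]

\textit{Step 3.} \textbf{Conclusion.}
Let $t_1\uparrow T$. By \eqref{obs}, these solutions are bounded in $W^{1,2}_{p'}((0,t)\times\Omega)$ for every $t<T$. A subsequence converges weakly in these spaces, and the fluxes converge locally uniformly. The limit satisfies \eqref{compl}, and it is nonzero because $\mathcal H(\varphi)=1$.
\end{proof}

\section{Isolated double zeros: the boundary layer method}\label{sZeros}

Let $k=\dim\Sigma$. We work in boundary normal coordinates $(x',x_n)$, with $x_n=d(x)$, in which $\Sigma$ is $\{x_n=0,\ x'\in\R^k\times\{0\}\}$. In these coordinates
\[
\Delta=\partial_{x_n}^2+\sum_{i,j<n}\gamma^{ij}(x)\partial_i\partial_j+\text{first order terms},
\]
and we put $|\eta|_{x'}=(\sum\gamma^{ij}(x',0)\eta_i\eta_j)^{1/2}$ for $\eta\in\R^{n-1}$. We have to study the zeros of
\[
F[\psi](z)=(g,\partial_1g,\dots,\partial_kg)(z)\in\R^{k+1},\qquad z=(s,x')\in\R\times\R^k .
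\]
There are three ingredients:
\begin{enumerate}
\item for generic $c$, the map $F[\psi]$ is never flat in the time direction;
\item a potential that oscillates in a thin boundary layer moves the $k+1$ components of $F[\psi]$ independently;
\item the oscillation can be chosen so that no system of polynomials of bounded degree follows it along a curve.
\end{enumerate}

\subsection{Zeros that do not move}

\begin{lemma}\label{lemEig}
There is a residual set $\mathcal G_0\subset C^\infty(\overline\Omega)$ such that, for $c\in\mathcal G_0$, every nonzero solution $\psi$ of \eqref{psi} and every $x'\in\Sigma$, the analytic function $s\mapsto F[\psi](s,x')$ is not identically zero.
\end{lemma}

\begin{proof}
We follow Uhlenbeck's method \cite{Uh}. Let $(\lambda_j,\phi_j)$ be the Dirichlet eigenpairs of $\cL$. The set of $c$ for which $\lambda_j$ is simple is open and dense \cite{Uh}. We claim that its open subset on which $F[\phi_j]$ has no zero on $\Sigma$ is dense too. These are $k+1$ equations in $k$ variables. By Sard's theorem it suffices to show that, at a zero $x_0$, the differential of $c\mapsto F[\phi_j](x_0)$ is onto.

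Suppose that $b\in\R^{k+1}\setminus\{0\}$ annihilates its range. For $h\in C^\infty(\overline\Omega)$, put $E(h)=b\cdot F[\theta](x_0)$, where $\theta$ vanishes on $\partial\Omega$ and $(\cL-\lambda_j)\theta=h-\langle h,\phi_j\rangle\phi_j$. This is well defined because $F[\phi_j](x_0)=0$. Inside $\Omega$ the distribution $E$ solves $(\cL-\lambda_j)E=0$, so it is smooth there. Our supposition gives $E(h\phi_j)=0$ whenever $h\in C_c^\infty(\Omega)$ and $\int h\phi_j^2=0$. As $\{\phi_j\ne0\}$ is dense, $E=\kappa\phi_j$ in $\Omega$ for a constant $\kappa$.

By the Schauder estimates, $E$ is continuous for the $C^{1/2}$ norm. Hence $E(h)=\kappa\langle h,\phi_j\rangle$ for all smooth $h$ vanishing on $\partial\Omega$. So $b\cdot F[\theta](x_0)=0$ whenever $\theta$ and $(\cL-\lambda_j)\theta$ vanish on $\partial\Omega$. But such a $\theta$ can have any smooth flux, a contradiction.

Let $\mathcal G_0$ be the intersection over $j$ of these dense open sets. For $c\in\mathcal G_0$ we have $F[\psi](s,x')=\sum_j\psi_je^{-\lambda_js}F[\phi_j](x')$, and the first term with $\psi_j\ne0$ dominates as $s\to\infty$.
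\end{proof}

This proves Theorem \ref{thZeros} if $k=0$. From now on $k\ge1$. We fix a compact set $\cK\subset\Sigma$ inside a chart, and a real cut-off function $\chi$, supported in the chart and equal to $1$ near $\cK$.

\subsection{The response to an oscillating potential}
Write $\lambda=|\eta|_{x'}$. A \emph{layer term of degree $\vartheta$} is a finite sum of functions
\[
b(s,x')\,\eta^\beta\lambda^{-j}x_n^ie^{-\lambda x_n},\qquad i,j\ge0,\quad|\beta|-j-i=\vartheta,\quad b\text{ smooth}.
\]
It is $O(|\eta|^\vartheta)$ as $|\eta|\to\infty$. The derivatives $\partial_s$ and $\partial_{x'}$ preserve the degree, and $\partial_{x_n}$ raises it by one.

\begin{lemma}\label{lemLayer}
Let $\psi$ be smooth and let $l\ge0$ be an integer. There are layer terms $U_{l,j}$, $j\ge0$, of degree $-2-l-j$ and vanishing at $x_n=0$, such that for every $I$
\[
(\partial_s+\cL)\Big(e^{\ii\eta\cdot x'}\sum_{j\le I}U_{l,j}\Big)=-e^{\ii\eta\cdot x'}x_n^le^{-\lambda x_n}\chi\psi+O(|\eta|^{-I}).
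\]
The bound persists when $\partial_s$ and $|\eta|^{-1}\partial_x$ are applied any number of times, uniformly for $\psi$ in a bounded subset of $C^\infty$. The coefficients of $U_{l,j}$ are fixed linear differential operators applied to $\chi\psi$ at $x_n=0$.
\end{lemma}

\begin{proof}
Conjugate the operator by $e^{\ii\eta\cdot x'}$, and expand its coefficients and $\chi\psi$ in powers of $x_n$. The operator becomes $-\partial_{x_n}^2+\lambda^2$ plus terms that raise the degree by at most one. For a polynomial $\pi(x_n)$,
\[
(-\partial_{x_n}^2+\lambda^2)(\pi e^{-\lambda x_n})=(2\lambda\pi'-\pi'')e^{-\lambda x_n}.
\]
So the leading operator has a unique inverse on layer terms with $\pi(0)=0$, and this inverse lowers the degree by two. The $U_{l,j}$ are obtained recursively.
\end{proof}

Let $q_l(z,\eta)=\sum_j\partial_{x_n}U_{l,j}|_{x_n=0}$, a formal series of homogeneous functions of $\eta$. The contribution of the layer to $F$ is $e^{\ii\eta\cdot x'}Q_l(z,\eta)$, where
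\[
Q_l=\big(q_l,\ (\partial_1+\ii\eta_1)q_l,\ \dots,\ (\partial_k+\ii\eta_k)q_l\big).
\]
All the terms of $Q_l$ have degree at most $0$. Orders of vanishing of $\psi$ are parabolic: $s$ counts twice.

\begin{lemma}\label{lemRank}
Suppose that a solution $\psi$ of \eqref{psi} vanishes at $z_0\in(0,\infty)\times\cK$ to the finite order $\omega\ge2$. For every nonzero $(b_0,b)\in\C\times\C^k$ there is $l<\omega$ such that $(b_0,b)\cdot Q_l(z_0,\cdot)$ has a nonzero homogeneous component of degree at least $-2\omega$.
\end{lemma}

\begin{proof}
\textit{Step 1.} \textbf{Reduction to the half-space.}
After an affine change of $(s,x')$ preserving $\R^k$, we may assume $z_0=0$ and $\gamma^{ij}(0)=\delta_{ij}$. The leading Taylor polynomial $\psi^0$ of $\psi$ is caloric and vanishes on $\{x_n=0\}$. Hence $\psi^0=e^{s\Delta}h$, where $h(x)\ne0$ is homogeneous of degree $\omega$ and odd in $x_n$.

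Give $s,x,\eta$ the weights $2,1,-1$, and expand $\sum_jU_{l,j}$ in Taylor series in $(s,x')$. By the recursion in Lemma \ref{lemLayer}, all weights are at least $\omega+l+2$. The part $U^0$ of that weight is a polynomial in $(s,x)$ times $e^{-|\eta|x_n}$. It vanishes at $x_n=0$ and solves the flat problem
\[
(\partial_s-\Delta)(e^{\ii\eta\cdot x'}U^0)=-e^{\ii\eta\cdot x'}x_n^le^{-|\eta|x_n}\psi^0 .
\]
Therefore $q_l(0,\cdot)$ starts at degree $-\omega-l-1$, and $b\cdot(\nabla+\ii\eta)q_l(0,\cdot)$ starts at degree $-\omega-l$. Call these two components $A_l$ and $B_l$; they are computed from $U^0$. It suffices to prove that $A_l\not\equiv0$ for some $l<\omega$, and that $B_l\not\equiv0$ for some $l<\omega$ when $b\ne0$.

\textit{Step 2.} \textbf{Computation.}
Let $G(\sigma,x)$ be the heat kernel of $\R^n$. The Poisson kernel of the half-space is $x_nG/\sigma$, so Duhamel's formula gives
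\[
A_l(\eta)=-\int_0^\infty\!\!\int_{x_n>0}\frac{x_n^{l+1}}{\sigma}\,G(\sigma,x)\,\psi^0(-\sigma,x)\,e^{\ii\eta\cdot x'-|\eta|x_n}\,dx\,d\sigma .
\]
The formula for $B_l$ has the additional factor $b\cdot x'/(2\sigma)$. Both are valid for $\eta\neq0$, since the integration in $x'$ produces the factor $e^{-\sigma|\eta|^2}$. Expanding the identity $G(\sigma,x)e^{\zeta\cdot x-\sigma|\zeta|^2}=G(\sigma,x-2\sigma\zeta)$ in powers of $\zeta$, we find
\[
G(\sigma,x)\,\psi^0(-\sigma,x)=(-2\sigma)^\omega\,h(\nabla)G(\sigma,x).
\]
Hence, up to nonzero constants, $A_l$ and $B_l$ equal
\begin{equation}\label{moments}
\int_0^\infty x_n^{l+1}e^{-|\eta|x_n}E(\eta,x_n)\,dx_n ,
\end{equation}
where the Fourier transform of $E$ in $x_n$ is, respectively,
\begin{equation}\label{rational}
\frac{h(\eta,\tau)}{(|\eta|^2+\tau^2)^{\omega}}\qquad\text{and}\qquad b\cdot\nabla_\eta\,\frac{h(\eta,\tau)}{(|\eta|^2+\tau^2)^{\omega-1}} .
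\end{equation}

\textit{Step 3.} \textbf{Conclusion.}
The first function in \eqref{rational} is not identically zero. Nor is the second, if $b\ne0$. To see this, put $\Theta=|\eta|^2+\tau^2$ and write $h/\Theta^{\omega-1}=h_1/\Theta^j$ with $h_1$ not divisible by $\Theta$. Since $h_1$ is odd in $\tau$, we have $1\le\deg h_1=2-\omega+2j$, so $j\ge1$. Vanishing would mean $\Theta\,b\cdot\nabla_\eta h_1=2j(b\cdot\eta)h_1$. This is impossible, because $\Theta$ and $b\cdot\eta$ are coprime.

Both functions in \eqref{rational} are odd in $\tau$, tend to zero as $\tau\to\infty$, and have poles of order at most $\omega$ at $\pm\ii|\eta|$. For a suitable $\eta\ne0$ it follows that $E=\pi(x_n)e^{-|\eta|x_n}$ on $x_n>0$, with a polynomial $\pi\ne0$ of degree less than $\omega$. If \eqref{moments} vanished for all $l<\omega$, we would get $\int_0^\infty x_n|\pi|^2e^{-2|\eta|x_n}dx_n=0$, which is false.
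\end{proof}

\subsection{Choice of the oscillation}
Fix integers $m\ge1$ and $j_0\ge0$, and a finite set of pairs $\iota=(\beta,j)$ with $j\in\{j_0,j_0+1\}$. Put
\begin{equation}\label{basis}
b_\iota(x',\eta)=(\ii\eta)^\beta|\eta|_{x'}^{-j},\qquad\deg\iota=|\beta|-j .
\end{equation}
Let $J$ be the number of pairs $(l,\iota)$ with $0\le l<m$. Given a finite symmetric set $\Xi\subset\Z^{n-1}\setminus\{0\}$ and amplitudes with $\alpha_{l,-\xi}=\overline{\alpha_{l,\xi}}$, define
\begin{equation}\label{defH}
H(x',Y)=\Big(\sum_{\xi\in\Xi}\alpha_{l,\xi}\,b_\iota(x',\xi)\,e^{\ii\xi\cdot Y}\Big)_{l,\iota}\in\C^J,\qquad Y\in\C^k\subset\C^{n-1}.
\end{equation}
This function is entire in $Y$, and real for real $Y$.

\begin{lemma}\label{lemGeneric}
Let $N>2D_1+2k$, and let $\cY\subset(\C^k\times\C^J)^N$ be a complex algebraic set of dimension at most $NJ+D_1$, where $D_1\ge0$. There are $\Xi$, $\alpha$ and radii $0<r_1<\dots<r_{2N}<1$ with the following property. For all $x'\in\cK$, $\theta\in\R^k$ and $X_i\in\C^k$ with $|X_i|=r_i$, some $N$ of the $2N$ pairs $(X_i,H(x',\theta+X_i))$ form a point outside $\cY$.
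\end{lemma}

\begin{proof}
\textit{Step 1.} \textbf{Interpolation.}
Let $\Xi=\{0<|\xi|_\infty\le R\}$. We claim that $R$ can be chosen so that, for any $x'$ and any $2N$ or fewer distinct points $X_i$ with $|X_i|<1$, the functions $\xi\mapsto b_\iota(x',\xi)e^{\ii\xi\cdot X_i}$ are linearly independent on $\Xi$.

A linear relation, multiplied by $|\xi|_{x'}^{j_0+1}$, reads $A(\xi)+|\xi|_{x'}B(\xi)=0$, where $A$ and $B$ are exponential polynomials with frequencies $X_i$. We must show that $A=B=0$. The exponential polynomial $A^2-|\xi|_{x'}^2B^2$ has bounded degree and a bounded number of frequencies. In each variable it therefore satisfies a reversible linear recurrence of bounded order. It vanishes on $\{1,\dots,R\}^{n-1}$, hence on $\Z^{n-1}$ if $R$ is large. Its frequencies have modulus less than $2$, so they stay distinct modulo $2\pi\Z^{n-1}$. Thus $A^2=|\xi|_{x'}^2B^2$ on $\C^{n-1}$. If $n\ge3$, the quadratic form $|\xi|_{x'}^2$ has simple complex zeros, and the parity of the orders of vanishing forces $A=B=0$. If $n=2$, then $|\xi|_{x'}=\kappa|\xi|$, and we apply the recurrence argument to $A\pm\kappa\xi B$ on $\pm\{1,\dots,R\}$.

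\textit{Step 2.} \textbf{Counting dimensions.}
Consider $N$ points $X_i$ with distinct moduli in $(0,1)$, and the map
\[
(\alpha,x',\theta,X_1,\dots,X_N)\longmapsto\big(X_i,H(x',\theta+X_i)\big)_{i\le N}.
\]
If no $X_i$ is real, the $2N$ points $X_i,\overline{X_i}$ are distinct. By Step 1 the map is then a submersion into $(\C^k\times\C^J)^N$. So the preimage of $\cY$ is a finite union of manifolds of real dimension at most $\dim\alpha+2k+2D_1$, where $\dim\alpha$ is the real dimension of the space of amplitudes. If all the $X_i$ are real, the map is a submersion into $(\R^k\times\R^J)^N$. The real points of $\cY$ have dimension at most $NJ+D_1$, so the same bound holds.

In both cases the image of the preimage under $(\alpha,|X_1|,\dots,|X_N|)$ has measure zero. By Fubini's theorem, we can choose $(\alpha,r_1,\dots,r_{2N})$ so that no selection of $N$ radii falls in either image. Among $2N$ points there are $N$ real ones or $N$ nonreal ones, and the lemma follows.
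\end{proof}

\subsection{Proof of Theorem \ref{thZeros}}
As in Tougeron's work on generic smooth maps \cite{To}, we replace non-isolated zeros by zeros of infinite multiplicity, which are defined by closed conditions.

\textit{Step 1.} \textbf{Reduction to closed sets.}
Let $F$ be a smooth germ at $z_0\in\R^{k+1}$ with values in $\C^{k+1}$. Let $\mathfrak m$ be the maximal ideal of $\C[[z-z_0]]$, and let $\mu_j$ be the codimension of the ideal generated by $\mathfrak m^j$ and the Taylor series of the components of $F$. This number is an upper semicontinuous function of the $j$-jet, invariant under affine changes of variables. We say that $F$ has \emph{infinite multiplicity} at $z_0$ if $\mu_j\ge j$ for all $j$. Otherwise $\mu_i=\mu_{i+1}$ for some $i$, which gives
\[
|z-z_0|^i\le C|F(z)|+C|z-z_0|^{i+1}.
\]
So a zero that is not isolated has infinite multiplicity.

For $s_0>0$, let $\mathcal B$ be the set of $c$ for which there are $x'\in\cK$ and a solution of \eqref{psi} with
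\begin{equation}\label{class}
\|\psi(0)\|_{L^2}\le1,\qquad\|\psi(s_0)\|_{L^2}\ge1/2,
\end{equation}
such that $F[\psi]$ has infinite multiplicity at $(s_0,x')$. By weak compactness and parabolic smoothing, $\mathcal B$ is closed. After a translation in time and a normalization, any zero of a nonzero solution is put in the position \eqref{class} with $1/s_0\in\mathbb N$. Finitely many sets $\cK$ cover $\Sigma$. It therefore suffices to prove that $\mathcal B$ has empty interior.

Suppose that it does not, and take $c\in\mathcal G_0$ in its interior. For this $c$, the pairs $(\psi,x')$ with \eqref{class} and $x'\in\cK$ form a compact set, for smooth convergence near $s=s_0$. By Lemmas \ref{lemUC} and \ref{lemEig} there is $m\ge1$ such that, for all these pairs,
\begin{equation}\label{orders}
\begin{gathered}
\psi\text{ vanishes at }(s_0,x')\text{ to order at most }m,\\
\partial_s^jF[\psi](s_0,x')\ne0\text{ for some }j\le m .
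\end{gathered}
\end{equation}

\textit{Step 2.} \textbf{The perturbation.}
Choose an integer $M\ge2m+3$ such that all smooth potentials near $c$ in $C^{M-1}$ belong to $\mathcal B$. For small $\rho>0$ put
\[
\varepsilon=\rho^{M+2m},\qquad\sigma=\rho^{1/(2m)},\qquad D=2m(M+2m),
\]
so that $\sigma^{D+1}=o(\varepsilon)$. Let $Q_l^\flat$ be the part of $Q_l$ of degree at least $-2m$. Since $|\eta|_{x'}^2$ is a polynomial in $\eta$, we can choose $j_0$ with the following property. The $Q_l^\flat$, $l<m$, and their $z$-derivatives up to order $D$ are combinations of the functions \eqref{basis} with $-2m\le\deg\iota\le0$, and the coefficients are fixed differential expressions in $\psi$. This fixes the set of indices $\iota$, and $J$.

Consider polynomial maps of degree at most $D$ in $(S,X)\in\C\times\C^k$: a vector $\cP$ with $k+1$ entries, and a $(k+1)\times J$ matrix $\cQ$. Let $D_1$ be their total number of coefficients, and let $N=2D_1+2k+1$. Let $\cY$ be the closure of the set of $(X_i,E_i)_{i\le N}\in(\C^k\times\C^J)^N$ for which there are $\cP,\cQ$ and $S_1,\dots,S_N$ with
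\begin{equation}\label{defY}
\operatorname{rank}\cQ(S_i,X_i)=k+1,\qquad\cP(S_i,X_i)+\cQ(S_i,X_i)E_i=0\qquad(i\le N).
\end{equation}
The solutions of \eqref{defY} form a quasi-affine variety of dimension $D_1+N(k+1)+N(J-k-1)$. So $\cY$, the closure of its projection, is algebraic and has dimension at most $NJ+D_1$.

Take $\Xi$, $\alpha$ and $r_1,\dots,r_{2N}$ from Lemma \ref{lemGeneric}. They do not depend on $\rho$. Define the real potential
\[
c_\rho=c+\rho^M\chi(x)\sum_{l<m}\sum_{\xi\in\Xi}\alpha_{l,\xi}\,e^{\ii\xi\cdot x'/\rho}\,x_n^l\,e^{-|\xi|_{x'}x_n/\rho}.
\]
As $\rho\to0$, $c_\rho\to c$ in $C^{M-1}$, so $c_\rho\in\mathcal B$. Let $\psi_\rho$ and $x'_\rho$ be the corresponding solution and point. Let $\tilde\psi_\rho$ solve \eqref{psi} with potential $c$ and initial datum $\psi_\rho(0)$. Let $\theta_\rho\in[0,2\pi]^k$ represent $x'_\rho/\rho$ modulo $2\pi\Z^k$. Along a sequence $\rho\to0$ we have $x'_\rho\to x'_*$, $\theta_\rho\to\theta_*$, and $\tilde\psi_\rho\to\psi_*$ smoothly for $s>0$. By Duhamel's formula $\psi_\rho-\tilde\psi_\rho=O(\rho^M)$ in $L^2$, so $\psi_*$ satisfies \eqref{class}.

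\textit{Step 3.} \textbf{Expansion of the flux.}
Write $a=O_*(\delta)$ if $|\partial_s^j(\rho\partial_x)^\beta a|\le C_{j,\beta}\,\delta$ for all $j,\beta$, for $s$ in a neighbourhood of $s_0$ independent of $\rho$. The time derivatives of $\psi_\rho$ are uniformly bounded, by the smoothing of the self-adjoint semigroups. Elliptic estimates on balls of radius $\rho$, applied inductively to these derivatives, give $\psi_\rho=O_*(1)$.

We also use the following fact. Suppose that $r$ vanishes on $\partial\Omega$, $r=O(\rho^M)$ in $L^2$, and $(\partial_s+\cL)r=O_*(\delta)$ with $\delta\le\rho^M$. Then $r=r^\sharp+O_*(\delta)$, where $r^\sharp=O(\rho^M)$ in every $C^j$ norm. Indeed, cut off the source in time and solve with zero data. The maximum principle bounds the time derivatives of this solution, and the same elliptic estimates show that it is $O_*(\delta)$. The difference $r^\sharp$ solves the homogeneous equation near $s_0$.

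Applied to $r=\psi_\rho-\tilde\psi_\rho$, the fact gives $r=O_*(\rho^M)$. Hence
\[
(\partial_s+\cL)r=-(c_\rho-c)\tilde\psi_\rho+O_*(\rho^{2M}).
\]
Subtract from $r$ the layers of Lemma \ref{lemLayer} for $\tilde\psi_\rho$, with $\eta=\xi/\rho$, $I=M$ and coefficients $\rho^M\alpha_{l,\xi}$. Cutting them off away from $x_n=0$ costs an exponentially small error. Now apply the fact with $\delta=\rho^{2M}$. Since $F$ involves at most two space derivatives and $\rho^{2M-2}\le\rho\varepsilon$, we obtain
\begin{equation}\label{expansion}
F[\psi_\rho]=F[\tilde\psi_\rho+r^\sharp]+\rho^M\sum_{l,\xi}\alpha_{l,\xi}\,e^{\ii\xi\cdot x'/\rho}\,Q_l^\flat(z,\xi/\rho)+O_*(\rho\varepsilon).
\end{equation}
In particular $F[\psi_*](s_0,x'_*)=0$, so $\psi_*$ vanishes there to an order between $2$ and $m$.

\textit{Step 4.} \textbf{A polynomial model.}
Put $z=(s_0+\sigma S,\,x'_\rho+\rho X)$ and $H_\rho(X)=H(x'_\rho,\theta_\rho+X)$. In \eqref{expansion}, replace $F[\tilde\psi_\rho+r^\sharp]$ and $Q_l^\flat$ by their Taylor polynomials of degree $D$ at $(s_0,x'_\rho)$. Each $(S,X)$-derivative of the error at the origin is $O(\sigma^{D+1})$. Thus, for every fixed $j$, the $j$-jet of $F[\psi_\rho]$ at $(S,X)=0$ is that of an entire map
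\begin{equation}\label{model}
\cP_\rho(S,X)+\cQ_\rho(S,X)H_\rho(X)+\mathcal E_{\rho,j}(S,X).
\end{equation}
Here $\cP_\rho$ and $\cQ_\rho$ have degree at most $D$ and do not depend on $j$, while $\mathcal E_{\rho,j}$ is a polynomial of degree at most $j$ with coefficients $o(\varepsilon)$.

We need two estimates for complex $|S|\le2$, $|X|\le1$. By homogeneity,
\[
\cQ_\rho=\widetilde\cQ_\rho\operatorname{diag}(\rho^{M-\deg\iota}),\qquad\varepsilon\le\rho^{M-\deg\iota}\le\rho^M .
\]
The matrix $\widetilde\cQ_\rho$ converges uniformly to the constant matrix of the coefficients of the $Q_l^\flat((s_0,x'_*),\cdot)$, $l<m$, computed for $\psi_*$. By Lemma \ref{lemRank} this limit has rank $k+1$. So $\cQ_\rho=O(\rho^M)$ has a right inverse of norm at most $C/\varepsilon$. With $\Lambda_\rho(S,X)=\{E\in\C^J:\cP_\rho+\cQ_\rho E=0\}$, this yields
\begin{equation}\label{horizontal}
|\cP_\rho+\cQ_\rho E|\ge C^{-1}\varepsilon\operatorname{dist}(E,\Lambda_\rho)\qquad(E\in\C^J).
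\end{equation}

Next, by \eqref{orders}, a component of $\cP_\rho(\cdot,0)$ has a coefficient of modulus at least $\sigma^m/C=\rho^{1/2}/C$. A polynomial of degree at most $D$ is bounded below by a fixed multiple of its largest coefficient on some circle $|S|=R$, $1\le R\le2$. Also $\cP_\rho(S,X)-\cP_\rho(S,0)=O(\rho)$. Hence there is $R_\rho\in[1,2]$ such that
\begin{equation}\label{vertical}
|\cP_\rho(S,X)|\ge C^{-1}\rho^{1/2}\qquad\text{for }|S|=R_\rho,\ |X|\le1 .
\end{equation}

\textit{Step 5.} \textbf{Approximate zeros on every sphere.}
We claim that, for each $r\in(0,1)$,
\begin{equation}\label{spheres}
\min_{|S|\le R_\rho,\ |X|=r}\operatorname{dist}\big(H_\rho(X),\Lambda_\rho(S,X)\big)\longrightarrow0 .
\end{equation}
Suppose that the minimum is at least $\delta>0$ along a subsequence. Choose Taylor polynomials $\widehat H_\rho$ of $H_\rho$, of a degree $D'$ independent of $\rho$, with $|H_\rho-\widehat H_\rho|\le\delta/2$ for $|X|\le1$. Fix $j>(D+D')^{k+1}$. By \eqref{horizontal} and \eqref{vertical}, for small $\rho$ the linear homotopy from \eqref{model} to $\cP_\rho+\cQ_\rho\widehat H_\rho$ has no zero on the boundary of $\{|S|<R_\rho,\ |X|<r\}$. The two holomorphic maps therefore have the same finite number of zeros in this domain, counted with multiplicity.

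By B\'ezout's theorem this number is at most $(D+D')^{k+1}$. On the other hand, the multiplicity of an isolated zero is the dimension of its local algebra \cite[Chapter 5]{AGV}. For \eqref{model} at the origin, that dimension is at least $\mu_j\ge j$. This contradiction proves \eqref{spheres}.

\textit{Step 6.} \textbf{Conclusion.}
Apply \eqref{spheres} with $r=r_1,\dots,r_{2N}$. We get points $(S_i^\rho,X_i^\rho)$ with $|X_i^\rho|=r_i$, and vectors $E_i^\rho\in\Lambda_\rho(S_i^\rho,X_i^\rho)$ with $E_i^\rho-H_\rho(X_i^\rho)\to0$. By \eqref{defY}, any $N$ of the pairs $(X_i^\rho,E_i^\rho)$ form a point of $\cY$. Along a subsequence $X_i^\rho\to X_i$. As $\cY$ is closed, any $N$ of the pairs $(X_i,H(x'_*,\theta_*+X_i))$ form a point of $\cY$. This contradicts Lemma \ref{lemGeneric}. \qed

\section{Distribution of the control near the final time}\label{sMass}

We first show that a state which reaches the target is already very close to it outside a thin layer. The Carleman estimate below is modelled on those used for backward uniqueness in \cite{ESS}.

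\begin{lemma}\label{lemDecay}
Let $u$ be admissible in time $T$. There is $C>0$ such that, for small $\delta>0$,
\[
|w(T-\delta,x)|\le\delta^{-C}e^{-d(x)/(C\delta)}\qquad\text{whenever }d(x)\ge C\delta .
\]
\end{lemma}

\begin{proof}
\textit{Step 1.} \textbf{A Carleman estimate.}
In the variable $s=T-t$ we have $|w_s+\Delta w|\le L|w|$, and $w=0$ at $s=0$. Put $\tau=s+\delta$, $\Phi=\kappa d/\tau$ and
\[
q=|\nabla\Phi|^2-\Phi_s=\tau^{-2}(\kappa^2|\nabla d|^2+\kappa d)\ge c_\kappa\tau^{-2},\qquad c_\kappa>0 .
\]
Then $e^\Phi(\partial_s+\Delta)e^{-\Phi}=\mathsf S+\mathsf A$, with $\mathsf S=\Delta+q$ and $\mathsf A=\partial_s-2\nabla\Phi\cdot\nabla-\Delta\Phi$. Let $h\in W^{1,2}_2$ have compact support in $[0,s_1)\times\Omega$, with $h(0)=0$. Integration by parts gives
\[
2\iint\mathsf Sh\,\mathsf Ah=\iint4D^2\Phi(\nabla h,\nabla h)+\big(-q_s+2\nabla\Phi\cdot\nabla q-\Delta^2\Phi\big)h^2 .
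\]
Here $-q_s=2q/\tau$ and $\nabla\Phi\cdot\nabla q=\kappa^2\tau^{-3}\big(|\nabla d|^2+2\kappa D^2d(\nabla d,\nabla d)\big)$. For a small fixed $\kappa$, the right side is therefore at least $\iint\tau^{-1}(2qh^2-|\nabla h|^2-h^2)$. Moreover,
\[
\iint\frac{|\nabla h|^2}{\tau}=\iint\frac{qh^2-h\,\mathsf Sh}{\tau}\le\iint\Big(\frac q\tau+\frac1{\tau^2}\Big)h^2+\|\mathsf Sh\|^2 .
\]
Thus, if $s_1$ is small and $\delta\le s_1$,
\[
\|(\mathsf S+\mathsf A)h\|^2\ge\iint\Big(\frac{c_\kappa}{\tau^3}-\frac2{\tau^2}\Big)h^2\ge(2L^2+1)\|h\|^2 .
\]

\textit{Step 2.} \textbf{Conclusion.}
Take $h=e^\Phi\chi_1(s)\chi_2(d/\delta)w$. Here $\chi_1=1$ on $[0,s_1/2]$ and vanishes near $s_1$, while $\chi_2=0$ on $[0,1]$ and $\chi_2=1$ on $[2,\infty)$. Where the cut-offs vary, $\Phi$ is bounded independently of $\delta$. By \eqref{interior} we obtain $\|h\|\le C\delta^{-n-3}$. If $d(x)\ge C\delta$, both cut-offs equal $1$ on $[\delta,\delta+\delta^2]\times B_\delta(x)$, and $\Phi\ge\kappa d(x)/(6\delta)$ there. The local $L^2$--$L^\infty$ estimate on this cylinder gives the lemma.
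\end{proof}

\begin{proof}[Proof of Theorem \ref{thMass}]
Extend $u$, $\ou$ and $w$ by zero on $[T,T+1]$. Put $\varrho=K_0s|\log s|$. If $K_0$ is large and $s$ is small, Lemma \ref{lemDecay} gives
\begin{equation}\label{small}
|w(t,x)|\le s\qquad\text{for }t\ge T-s,\quad d(x)\ge\varrho .
\end{equation}
Let $\mathcal C_R=[T-s-R^2,T-s]\times B_R(x_0)$. Let $x_R$ be the point at distance $R$ from $x_0$ on the inward normal.

\textit{Step 1.} \textbf{Upper bound.}
By \eqref{small} and \eqref{split}, $W^u(T-s+R^2,x_R)\le C$ for $\varrho\le R\le R_0$, where $R_0$ is small and fixed. By \eqref{poisson}, the kernel in this integral is at least $R^{-n-1}/C$ on $\mathcal C_R$. Since $u$ has finite mass,
\begin{equation}\label{upper}
u(\mathcal C_R)\le CR^{n+1}\qquad\text{for all }R\ge\varrho .
\end{equation}

\textit{Step 2.} \textbf{Lower bound.}
As $\ou\ge\nu$ near $x_0$, \eqref{poisson} gives $W^{\ou}(T-s,x_\varrho)\ge1/C$. By \eqref{small} and \eqref{split}, also $W^u(T-s,x_\varrho)\ge1/C$. In this last integral the kernel is at most $C\varrho^{-n-1}$ everywhere, and at most $C\varrho R^{-n-2}$ outside $\mathcal C_R$ for $R\ge2\varrho$. By \eqref{upper} and a dyadic decomposition, the complement of $\mathcal C_{\Lambda\varrho}$ contributes at most $C/\Lambda$. For a large fixed $\Lambda$ we conclude that $u(\mathcal C_{\Lambda\varrho})\ge\varrho^{n+1}/C$. Take $K=\Lambda K_0$.
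\end{proof}

\begin{proof}[Proof of Theorem \ref{thDirac}]
Let $\mathcal G$ be the intersection of the residual sets of Theorem \ref{thZeros} for $\partial\Omega$ and $\partial\Gamma$. By Section \ref{sPMP}, there is a nonzero solution of \eqref{psi} with $g\ge0$ on $(0,\Tm]\times\overline\Gamma$ such that every minimal-time control is carried by
\[
Z=\{(t,x)\in[0,\Tm)\times\overline\Gamma:\ g(\Tm-t,x)=0\}.
\]
At a point of $Z$, the flux has a minimum in $x$ over $\overline\Gamma$. So $\nabla_{\partial\Omega}\,g=0$ if $x\in\Gamma$, and $\nabla_{\partial\Gamma}\,g=0$ if $x\in\partial\Gamma$. By Theorem \ref{thZeros}, $Z\cap\{t\le\Tm-s\}$ is finite for every $s>0$.

Take for $\Gamma_0$ a closed ball of $\Gamma$. There are at least $s\,(s|\log s|)^{-n-1}/C$ disjoint cylinders as in Theorem \ref{thMass} with top time in $[\Tm-2s,\Tm-s]$. Each of them carries an atom of $u$. This proves \eqref{count}. In particular $Z$ is infinite, and it can be enumerated as a sequence with $t_j\to\Tm$.
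\end{proof}

\section{On the genericity assumption and the exponent $n$}\label{sSharp}

\begin{proposition}\label{propBall}
Let $\Omega$ be a ball, $\Gamma=\partial\Omega$ and $f=0$. Let $y_0\ne y_1$ be positive constants. Then there is a minimal-time control $\sum_ja_j\,\delta_{t_j}\otimes\mathcal S$, where $\mathcal S$ is the surface measure. It is nonzero and has no atoms.
\end{proposition}

\begin{proof}
Average a minimal-time control over the rotations. The result is again a minimal-time control, and it is nonzero by Theorem \ref{thMass}. Every rotation of the adjoint state satisfies \eqref{normal}, and so does their average. The flux of this average is a nonzero analytic function of time alone. It vanishes on the support of the control, which is therefore carried by a discrete set of times.
\end{proof}

By Theorem \ref{thDirac}, there are arbitrarily small smooth potentials that break all these spherical impulses into points. Next, the exponent $n$ cannot be increased in a lower bound valid for all admissible controls.

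\begin{proposition}
Assume {\rm(A)}, with $f=c(x)y$ and $c\in C^\infty(\overline\Omega)$. For every $T>\Tm$ there is an admissible control in time $T$ which is a sum of Dirac masses, at most $Cs^{-n}$ of them acting before $T-s$.
\end{proposition}

\begin{proof}
Take $t_0=0$, $t_1\in(\Tm,T)$ and $t_{j+1}=t_j+\tau_j$, where $\tau_j=2^{-j}(T-t_1)$. Suppose that a nonnegative control, bounded by a constant independent of $j$, drives the current state $w(t_{j-1})$ to zero at $t_j$. This is true for $j=1$.

By Richter's theorem \cite{Ri} and Weyl's law, we can replace that control by a nonnegative measure on $[t_{j-1},t_j)\times\Gamma$ with $O(\tau_j^{-n})$ atoms, the same mass, and the same effect on the modes $\lambda_i\le K\tau_j^{-2}$. These modes of $w(t_j)$ then vanish, and the others are bounded by $C\lambda_i^C$. After a time $\tau_j/2$ with $u=\ou$, we have $\|w\|_{L^2}\le C\tau_j^{-C}e^{-K/(4\tau_j)}$. If $K$ is large, Lemma \ref{lemNull} drives this state to zero at $t_{j+1}$ with $|v|\le\nu$, so the induction continues.

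The resulting measure has finite mass. Each mode of $w(t_j)$ vanishes for large $j$, so $w(T)=0$. Summing $\tau_j^{-n}$ over $\tau_j\ge s/C$ gives the count.
\end{proof}

\section{Conclusions and open problems}\label{sOpen}

For linear equations with a generic potential, the sparse structure seen in one-dimensional simulations holds in every dimension, in space as well as in time. Three questions remain.

\subsection{Uniqueness and counting}
All minimal-time controls are carried by one discrete set, but we do not prove that the weights $a_j$ are unique. Nor do we prove an upper bound of order $s^{-n}$ in \eqref{count}.

\subsection{Explicit examples}
The Baire argument does not decide whether a given potential is generic. In particular, it does not identify the domains in which the conclusion of Theorem \ref{thDirac} holds for $c=0$.

\subsection{Semilinear equations}
For these we obtain singular measures under \eqref{calm}, but not Dirac masses. The potential in \eqref{adj} need not be continuous near the support of the control, so the expansions of Section \ref{sZeros} do not apply.

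\section{Appendix}

\subsection{Solutions with measure controls}
Fix $T_1>0$. The Dirichlet heat kernel bounds of \cite{Zh,So} give, for the Poisson kernel and for $0<t\le T_1$, $x\in\Omega$, $\xi\in\partial\Omega$,
\begin{equation}\label{poisson}
C^{-1}d(x)\,t^{-\frac{n+2}2}e^{-C|x-\xi|^2/t}\le P(t,x,\xi)\le C\,d(x)\,t^{-\frac{n+2}2}e^{-|x-\xi|^2/(Ct)} .
\end{equation}
For a finite measure $v$ on $[0,T_1]\times\partial\Omega$, put
\[
W^v(t,x)=\int_{[0,t)\times\partial\Omega}P(t-t',x,\xi)\,dv(t',\xi).
\]
Fix $1<p<(n+2)/(n+1)$. By \eqref{poisson}, the kernel depends continuously on $(t',\xi)$ with values in $L^p((0,T_1)\times\Omega)$. So weak$^*$ convergence of a sequence of measures implies convergence of $W^v$ in $L^p$. The solution of \eqref{eqw} is the unique $w\in L^p$ with
\[
w(t)=e^{t\Delta}w_0+W^v(t)-\int_0^te^{(t-t')\Delta}\tilde f(\cdot,w(t'))\,dt' .
\]
It exists by Picard iteration, and inherits the same continuity in $v$ by Gronwall's lemma. If $w(T)=0$ and $v=0$ for $t\ge T$, then $w=0$ for $t\ge T$.

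Let $W^{1,2}_{p'}$ be the space of functions with one time derivative and two space derivatives in $L^{p'}$, where $p'=p/(p-1)>n+2$. These functions have continuous gradients. The solution is also characterized by
\begin{equation}\label{weak}
\iint w(-\varphi_t-\Delta\varphi)+\tilde f(x,w)\varphi=\langle w_0,\varphi(0)\rangle+\int g\,dv
\end{equation}
for all $\varphi\in W^{1,2}_{p'}$ vanishing on the lateral boundary and at $t=T_1$.

Write $\tilde f(x,w)=Vw$ with $|V|\le L$, and let $u\ge0$. Splitting the data in this linear equation and using the comparison principle, we get
\begin{equation}\label{split}
\begin{gathered}
w=w^0+w^u-w^{\ou},\qquad|w^0|\le C\min(1,t^{-1/2}d),\\
e^{-LT_1}W^\mu\le w^\mu\le e^{LT_1}W^\mu\quad\text{for }\mu=u,\ \ou .
\end{gathered}
\end{equation}
By interior regularity, $w$ is locally in $W^{1,2}_q((0,T_1]\times\Omega)$ for all $q<\infty$. Together with \eqref{poisson} and \eqref{split}, this gives, for $t$ bounded away from $0$,
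\begin{equation}\label{interior}
|w|+d\,|\nabla w|\le C\,d^{-n-1}.
\end{equation}

\subsection{Null controllability}
The following result is obtained from \cite{FI,FZ} by extension and restriction of the domain, as in the proof of \cite[Lemma 8.3]{PZ}.

\begin{lemma}\label{lemNull}
Let $0<\tau\le T_1$. Let $\hat f(t,x,z)$ be measurable in $(t,x)$ and $C^1$ in $z$, with $|\partial_z\hat f|\le L$ and $\hat f(t,x,0)=0$. For the equation $z_t-\Delta z+\hat f(t,x,z)=0$, every $z_0\in L^2(\Omega)$ can be driven to zero in time $\tau$ by a boundary control $e$ on $\Gamma$ with $\|e\|_{L^\infty}\le \exp(C/\tau)\|z_0\|_{L^2}$. The constant depends only on $\Omega,\Gamma,L,T_1$.
\end{lemma}

By duality, the solutions of the adjoint Dirichlet problem with a potential bounded by $L$ satisfy
\begin{equation}\label{obs}
\|\varphi(t)\|_{L^2(\Omega)}\le \exp(C/\tau)\,\|g\|_{L^1((t,t+\tau)\times\Gamma)} .
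\end{equation}

\subsection{Unique continuation}

\begin{lemma}\label{lemUC}
Let $\psi\not\equiv0$ solve $\psi_s-\Delta\psi+V\psi=0$ in $(a,b)\times\Omega$, with $V$ bounded and $\psi=0$ on $\partial\Omega$. Then $\psi$ has no zero of infinite order in $(a,b)\times\overline\Omega$. The zero set of its flux has locally finite $n$-dimensional parabolic Hausdorff measure.
\end{lemma}

\begin{proof}
The odd extension of $\psi$ in boundary normal coordinates satisfies an inequality $|\psi_s-\operatorname{div}(A\nabla\psi)|\le C(|\psi|+|\nabla\psi|)$, with $A(x)$ symmetric, elliptic and Lipschitz. For such inequalities, a zero of infinite order at time $s_0$ forces $\psi(s_0,\cdot)\equiv0$ \cite{EF,Fe,AV}. Forward and backward uniqueness would then give $\psi\equiv0$. Furthermore, when no time slice vanishes on an open set, the set $\{\psi=|\nabla\psi|=0\}$ has locally finite $n$-dimensional parabolic Hausdorff measure \cite[Corollary 1.3]{HKM}. This set contains the zeros of the flux.
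\end{proof}

The result of \cite{HKM} is used only for the last two assertions of Theorem \ref{thPMP}.

\end{document}
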